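# PRODUCT KERNELS AND THE CONSISTENCY OF CONDITIONAL *U*-STATISTICS

Claude

*Autonomous unpublished manuscript*

Consider smoothing kernels on $\mathbb R^d$ comparable to a decreasing radial function $H$ with $t^dH(t)\to0$. We show that conditional $U$-statistics of degree $k\ge2$ are weakly consistent almost everywhere, for all distributions, all integrable $U$ kernels and all bandwidths with $a_n\to0$ and $na_n^d\to\infty$, if and only if $\int_1^\infty\sup_{s\ge t}s^dH(s)\,dt/t<\infty$. Sufficiency rests on a differentiation theorem for product kernels and arbitrary finite measures. If the condition fails, the exact moment requirement is $L\log L$ for $k=2$, and $L(\log L)^{k-1}$ for every $k$ when the kernel is not integrable. The consistency theorem of Stute (1991), which has no such condition, fails even for a uniform design and a suitable smooth unimodal density as kernel.

*AMS subject classifications.* 62G20, 62G08, 42B25, 28A15.
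*Key words and phrases.* Conditional $U$-statistics, product kernels, universal consistency, differentiation of measures.

**1. Introduction.** Let $(X_i,Y_i)$, $i\ge1$, be i.i.d., where $X_1$ has an arbitrary distribution $\mu$ on $\mathbb R^d$, and let $h(Y_1,\dots,Y_k)$ be integrable. To estimate

$$m(\mathbf x)=\mathbb E\big[h(Y_1,\dots,Y_k)\mid X_1=x_1,\dots,X_k=x_k\big],$$

Stute (1991) introduced the conditional $U$-statistic

$$u_n(\mathbf x)=\frac{\sum_\beta h(Y_{\beta_1},\dots,Y_{\beta_k})\prod_{j=1}^kK[(x_j-X_{\beta_j})/a_n]}{\sum_\beta\prod_{j=1}^kK[(x_j-X_{\beta_j})/a_n]}.$$

Here $\beta$ runs through the $k$-tuples of distinct indices not exceeding $n$, and $0/0=0$. The usual assumptions are:

(i) $a_n\to0$ and $na_n^d\to\infty$;

(ii) $c_1H(|u|)\le K(u)\le c_2H(|u|)$, where $c_1,c_2>0$ and $H:[0,\infty)\to[0,\infty)$ is nonincreasing, is positive near $0$, and satisfies $t^dH(t)\to0$ as $t\to\infty$.

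For $k=1$ these imply $u_n(x)\to m(x)$ in probability for $\mu$ almost all $x$. This was shown by Greblicki, Krzyżak and Pawlak (1984), following Devroye (1981). Theorem 2 of Stute (1991) asserts the same for every $k$, which would make the passage from regression to $U$-statistics free of charge.

The proof, at its equation (3.1), applies the differentiation lemma of Greblicki, Krzyżak and Pawlak to the product $\prod K$. That lemma needs a kernel comparable to a function of a norm. Products of window kernels or of Gaussian kernels have this property, but products in general do not. The product of two Cauchy kernels decays like $t^{-2}$ along the axes and like $t^{-4}$ along the diagonal. Its level sets are crosses of unbounded eccentricity, to which Besicovitch's covering theorem does not apply.

We shall see that the assertion itself is false, and we shall find exactly when it is true. Put

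$$q(t)=t^dH(t),\qquad q^*(t)=\sup_{s\ge t}q(s).$$

Integrability of $K$ means $\int_1^\infty q(t)\,dt/t<\infty$. The condition that matters is stronger:

$$\int_1^\infty q^*(t)\,\frac{dt}t<\infty.\tag{B}$$

Conditions of this form go back to Beurling (1949). In the negative results the bandwidths may be prescribed in advance, subject to (i) and

(iii) $\inf_na_{n+1}/a_n>0$.

Section 2 shows that under (B) the product kernel differentiates every finite measure on $\mathbb R^{dk}$ (Theorem 1). Section 3 deduces consistency under (i) and (ii), provided that either (B) holds or $\mathbb E|h|(\log^+|h|)^{k-1}<\infty$ (Theorem 2). Section 4 proves the converse for $k\ge2$ (Theorem 3). If (B) fails, no moment condition weaker than $L\log L$ suffices. If $K$ is not integrable, none weaker than $L(\log L)^{k-1}$ suffices. Section 5 shows that singular designs are not the only obstruction: for some smooth unimodal density $K$, consistency fails with uniformly distributed $X$'s (Theorem 4). Section 6 contains examples.

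Later work on conditional $U$-statistics has pursued other questions. Stute (1994) treats consistency in mean. Dony and Mason (2008) and Derumigny (2019) obtain uniform or finite-sample bounds for designs with densities.

The closest results belong to real analysis and concern Lebesgue measure. Marcinkiewicz and Zygmund (1939) proved restricted convergence on $L^1$ for products of classical kernels, and Stein and Weiss (1969) gave a general method of summing over eccentricities. Hudson (1987) obtained a weak type inequality for planar kernels under a monotonicity assumption akin to (B). Stein's question on rough maximal operators with integrable kernels was recently answered in the negative in arXiv:2612.23352, where binary digits also play a role. We claim no priority on that question; Theorem 4 concerns the tensor powers that occur in $u_n$. Olshen (2007) relates a failure of differentiation to the inconsistency of tree-structured regression. For arbitrary measures we know of no earlier result covering even the product of two Cauchy kernels.

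The proof of Theorem 1 borrows two devices. One is the covering of space by cones, as in Stone (1977). The other is the successive replacement of atoms by disjoint portions of the underlying measure, as in Nazarov, Treil and Volberg (1998). We carry out this replacement inside products of cones and absorb the remainder by induction on the number of factors with tails. The moment part of Theorem 2 is the iteration argument of Jessen, Marcinkiewicz and Zygmund (1935).

Two questions are not settled here. For $k\ge3$ and an integrable $K$ violating (B), we only place the moment threshold between $L\log L$ and $L(\log L)^{k-1}$. We also do not characterize the kernels that work for all designs with a density.

By rescaling $H$ and the bandwidths we may assume $H(0)=1$ and $H(2)>0$. We write $\mu^k$ for the $k$-fold product of $\mu$, and $\|\nu\|$ for the total mass of $\nu$. The letters $c,C$ denote positive constants that may change from line to line.

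**2. Differentiation.** In this section the factors and their bandwidths may differ. Let $H_1,\dots,H_k$ be nonnegative and nonincreasing, with $H_j(0)=1$ and $H_j(1)>0$, and let each of them satisfy (B). For $\mathbf b\in(0,\infty)^k$ and a finite Borel measure $\nu$ on $(\mathbb R^d)^k$, set

$$\Phi_{\mathbf b}(\mathbf u)=\prod_{j=1}^kH_j(|u_j|/b_j),\qquad \Phi_{\mathbf b}\nu(\mathbf x)=\int\Phi_{\mathbf b}(\mathbf x-\mathbf z)\,\nu(d\mathbf z).$$

A *chain* is a countable set $\mathcal B\subset(0,\infty)^k$ that is totally ordered coordinatewise. Any countable set of vectors $(a,\dots,a)$ is a chain. Let $\rho$ be an arbitrary finite Borel measure on $(\mathbb R^d)^k$, and note that $\Phi_{\mathbf b}\rho>0$ on its support.

The first lemma trades the tail of a kernel for a window applied to a smeared point mass.

LEMMA 2.1. *If $H$ satisfies* (B), *there is an integrable $g\ge0$ on $\mathbb R^d$ such that, whenever $0<b\le r<|x-z|$,*

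$$H(|x-z|/b)\le\int_{|y-x|\le b}r^{-d}g\Big(\frac{y-z}r\Big)\,dy.$$

PROOF. Put $G(t)=t^{-d}q^*(t)$ for $t\ge1$ and $G(t)=G(1)$ for $t<1$. Then $G$ is nonincreasing, and $G(|u|)$ is integrable by (B). Since $b\le r$,

$$H(|x-z|/b)\le(b/|x-z|)^d\,q^*(|x-z|/r)=(b/r)^d\,G(|x-z|/r).$$

If $|y-x|\le b$, then $|y-z|\le2|x-z|$. So we may take $g(u)=G(|u|/2)/\omega_d$, where $\omega_d$ is the volume of the unit ball. □

LEMMA 2.2. *There is a constant $C$, depending only on $d$ and $H_1,\dots,H_k$, such that for all finite measures $\rho,\nu$, all chains $\mathcal B$ and all $\lambda>0$,*

$$\rho\Big\{\mathbf x:\ \sup_{\mathbf b\in\mathcal B}\frac{\Phi_{\mathbf b}\nu(\mathbf x)}{\Phi_{\mathbf b}\rho(\mathbf x)}>\lambda\Big\}\le\frac{C\|\nu\|}\lambda.$$

PROOF. Let $I=\{j:H_j\ne1_{[0,1]}\}$. We use induction on $|I|$; the argument includes the case $I=\varnothing$. For $J\subset\{1,\dots,k\}$, let $\Phi^J$ be the kernel in which $H_j$ is replaced by $1_{[0,1]}$ for $j\in J$. With $C_0=\prod_jH_j(1)^{-1}$ we have

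$$\Phi^J_{\mathbf b}\le C_0\Phi_{\mathbf b}.\tag{2.1}$$

By monotone convergence we may suppose that $\mathcal B$ is finite, with elements $\mathbf b^1\ge\dots\ge\mathbf b^M$.

We may also suppose that $\nu=\sum_i\alpha_i\delta_{\mathbf z_i}$ is a finite sum with $\alpha_i>0$. Indeed, let $\nu_N$ be $\|\nu\|$ times the empirical measure of a sample from $\nu/\|\nu\|$. By the strong law and Fubini's theorem, some realization satisfies $\Phi_{\mathbf b}\nu_N\to\Phi_{\mathbf b}\nu$ $\rho$ almost everywhere for all $\mathbf b\in\mathcal B$. Fatou's lemma then transfers the inequality from $\nu_N$ to $\nu$.

Cover $\mathbb R^d$ by finitely many closed cones such that $\langle u,v\rangle\ge|u||v|/2$ for $u,v$ in the same cone. For such $u,v$,

$$|u-v|\le\max(|u|,|v|).\tag{2.2}$$

Fix a product $\Gamma$ of $k$ of these cones, and put

$$V_i^n=\{\mathbf y\in\mathbf z_i+\Gamma:\ |y_j-z_{ij}|\le b^n_j\text{ for all }j\},\quad 1\le n\le M,\qquad V_i^{M+1}=\varnothing.$$

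We now let the atoms, one after another, claim portions $\varphi_i$ of the measure $\lambda\rho$. Given $\varphi_1,\dots,\varphi_{i-1}$, put $\psi_i=1-\sum_{l<i}\varphi_l$. Let $n_i$ be the largest $n$ with $\lambda\int_{V_i^n}\psi_i\,d\rho\ge\alpha_i$, and let $n_i=0$ if there is none. Set $\varphi_i=\psi_i$ on $V_i^{n_i+1}$. If $n_i\ge1$, set $\varphi_i=\vartheta\psi_i$ on $V_i^{n_i}\setminus V_i^{n_i+1}$, where $\vartheta\in[0,1]$ is chosen so that $\lambda\int\varphi_i\,d\rho=\alpha_i$. Elsewhere set $\varphi_i=0$.

Then $\sum\varphi_i\le1$, and $\lambda\int\varphi_i\,d\rho\le\alpha_i$ for all $i$. Hence $F=\{\sum\varphi_i=1\}$ satisfies

$$\rho(F)\le\|\nu\|/\lambda,\qquad V_i^{n_i+1}\subset F\quad\text{for all }i.\tag{2.3}$$

Take $\mathbf x\notin F$ in the support of $\rho$, and let $\mathbf b=\mathbf b^n$. We bound the contribution to $\Phi_{\mathbf b}\nu(\mathbf x)$ of the atoms with $\mathbf x\in\mathbf z_i+\Gamma$.

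Suppose first that $n\le n_i$. If $\varphi_i(\mathbf y)>0$, then $\mathbf y\in V_i^n$, and (2.2) gives $|x_j-y_j|\le\max(|x_j-z_{ij}|,b_j)$ for all $j$. Therefore $\Phi_{\mathbf b}(\mathbf x-\mathbf z_i)\le C_0\Phi_{\mathbf b}(\mathbf x-\mathbf y)$. These atoms together contribute at most

$$C_0\lambda\sum_i\int\varphi_i(\mathbf y)\Phi_{\mathbf b}(\mathbf x-\mathbf y)\,\rho(d\mathbf y)\le C_0\lambda\,\Phi_{\mathbf b}\rho(\mathbf x).\tag{2.4}$$

Suppose next that $n>n_i$. Put $\mathbf r_i=\mathbf b^{n_i+1}$, so that $\mathbf r_i\ge\mathbf b$. By (2.3), the set $J=\{j:|x_j-z_{ij}|>r_{ij}\}$ is not empty. If $J\not\subset I$, the atom contributes nothing. Otherwise Lemma 2.1 yields

$$\Phi_{\mathbf b}(\mathbf x-\mathbf z_i)\le\Phi^J_{\mathbf b}\sigma_{iJ}(\mathbf x).$$

Here $\sigma_{iJ}$ is the product measure whose $j$th factor has density $r_{ij}^{-d}g_j((\cdot-z_{ij})/r_{ij})$ for $j\in J$ and equals $\delta_{z_{ij}}$ for $j\notin J$. The measures

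$$\nu_J=\sum_{i:\,n_i<M}\alpha_i\sigma_{iJ}$$

depend neither on $\mathbf x$ nor on $n$, and $\|\nu_J\|\le C\|\nu\|$. By (2.1), the contribution of the atoms with $n>n_i$, divided by $\Phi_{\mathbf b}\rho(\mathbf x)$, is at most

$$C_0\sum_{\varnothing\ne J\subset I}\frac{\Phi^J_{\mathbf b}\nu_J(\mathbf x)}{\Phi^J_{\mathbf b}\rho(\mathbf x)}.\tag{2.5}$$

If $I=\varnothing$, this sum is empty. Otherwise the induction hypothesis shows that, outside a set of $\rho$ measure $C\|\nu\|/\lambda$, every quotient in (2.5) is at most $\lambda$ for all $\mathbf b\in\mathcal B$.

Add (2.4) and (2.5) over the finitely many $\Gamma$. The supremum in the lemma is then at most $C\lambda$ outside a set of measure $C\|\nu\|/\lambda$. Rescaling $\lambda$ finishes the proof. □

THEOREM 1. *Let $H_1,\dots,H_k$ be as above, so that each satisfies* (B). *Let $\rho$ be any finite measure, let $f\in L^1(\rho)$, and let $\nu$ be a finite measure singular with respect to $\rho$. Then for $\rho$ almost all $\mathbf x$, as $\mathbf b\to\mathbf 0$ within a given chain,*

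$$\frac1{\Phi_{\mathbf b}\rho(\mathbf x)}\int\Phi_{\mathbf b}(\mathbf x-\mathbf z)\,|f(\mathbf z)-f(\mathbf x)|\,\rho(d\mathbf z)\to0,\qquad\frac{\Phi_{\mathbf b}\nu(\mathbf x)}{\Phi_{\mathbf b}\rho(\mathbf x)}\to0.$$

PROOF. We first show that for every finite measure $\sigma$, every $j$ and every $\varepsilon>0$,

$$\frac1{\Phi_{\mathbf b}\rho(\mathbf x)}\int_{|x_j-z_j|>\varepsilon}\Phi_{\mathbf b}(\mathbf x-\mathbf z)\,\sigma(d\mathbf z)\to0\qquad\rho\text{ almost everywhere.}\tag{2.6}$$

Let $|x_j|\le R$ and $b_j\le1$. On the domain of integration,

$$H_j(|x_j-z_j|/b_j)\le\varepsilon^{-d}q_j^*(\varepsilon/b_j)\,b_j^d.$$

Let $\sigma_j$ be the product of Lebesgue measure on $\{|z_j|\le R+1\}$ and the marginal of $\sigma$ in the remaining variables. By (2.1), the left side of (2.6) is at most

$$C\varepsilon^{-d}\,q_j^*(\varepsilon/b_j)\,\frac{\Phi^{\{j\}}_{\mathbf b}\sigma_j(\mathbf x)}{\Phi^{\{j\}}_{\mathbf b}\rho(\mathbf x)}.$$

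For almost all $\mathbf x$ the quotient is bounded in $\mathbf b$, by Lemma 2.2. Since (B) implies $q_j^*(t)\to0$, this proves (2.6).

With $\sigma=\rho$, (2.6) gives the first assertion for bounded continuous $f$. Such functions are dense in $L^1(\rho)$, and Lemma 2.2 controls the remainder.

For the second assertion, write $\nu$ as the sum of its restriction to a compact $\rho$ null set and a measure of arbitrarily small mass. Apply (2.6) to the former and Lemma 2.2 to the latter. □

**3. Consistency.** Put $D_n(x)=\mathbb EK[(x-X_1)/a_n]$ and

$$A_nf(\mathbf x)=\int f(\mathbf z)\prod_{j=1}^k\frac{K[(x_j-z_j)/a_n]}{D_n(x_j)}\,\mu^k(d\mathbf z),$$

$$U_n(h)=\frac{(n-k)!}{n!}\sum_\beta h(Y_{\beta_1},\dots,Y_{\beta_k})\prod_{j=1}^k\frac{K[(x_j-X_{\beta_j})/a_n]}{D_n(x_j)}.$$

Thus $u_n(\mathbf x)=U_n(h)/U_n(1)$ and $\mathbb EU_n(h)=A_nm(\mathbf x)$. For $M=1,2,\dots$, let $m_M$ be defined like $m$, with $|h|1_{\{|h|>M\}}$ in place of $h$. The next lemma is the truncation argument of Stute (1991), with the analytic input stated as a hypothesis.

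LEMMA 3.1. *Assume* (i) *and* (ii). *If $A_nf\to f$ $\mu^k$ almost everywhere for $f=m$ and for each $f=m_M$, then $u_n(\mathbf x)\to m(\mathbf x)$ in probability for $\mu^k$ almost all $\mathbf x$.*

PROOF. By (A2) of the Appendix, $nD_n(x_j)\to\infty$ for all $j$ at almost every $\mathbf x$. By (A1), both $U_n(1)-1$ and the centered version of $U_n(h1_{\{|h|\le M\}})$ then tend to $0$ in probability. The centered version of $U_n(h1_{\{|h|>M\}})$ has $L^1$ norm at most $2A_nm_M(\mathbf x)$, which tends to $2m_M(\mathbf x)$. Since $m_M\downarrow0$ almost everywhere, $U_n(h)-A_nm(\mathbf x)\to0$ in probability. □

THEOREM 2. *Assume* (i) *and* (ii), *and let $h(Y_1,\dots,Y_k)$ be integrable. Suppose that either*

(a) *$H$ satisfies* (B), *or*

(b) $\mathbb E|h|(\log^+|h|)^{k-1}<\infty$.

*Then $u_n(\mathbf x)\to m(\mathbf x)$ in probability for $\mu^k$ almost all $\mathbf x$.*

PROOF. In case (a), Theorem 1 with $\rho=\mu^k$ and (ii) give $A_nf\to f$ almost everywhere for all $f\in L^1(\mu^k)$. Lemma 3.1 applies.

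In case (b), consider the one-variable operator

$$\mathcal Mg(x)=\sup_nD_n(x)^{-1}\int|g(z)|\,K[(x-z)/a_n]\,\mu(dz).$$

The level sets of $H(|\cdot|)$ are balls. So $\mathcal Mg(x)$ is at most $c_2/c_1$ times the supremum of the $\mu$ averages of $|g|$ over balls centered at $x$. By Lemma 2.2 for a single window kernel, $\mathcal M$ is of weak type $(1,1)$. It is also a contraction on $L^\infty$, whence

$$\mu\{\mathcal Mg>t\}\le Ct^{-1}\int_{|g|>t/2}|g|\,d\mu.$$

With $\Psi_j(t)=t\log^j(e+t)$, integration in $t$ gives

$$\int\Psi_{j-1}(\mathcal Mg)\,d\mu\le C+C\int\Psi_j(|g|)\,d\mu,\qquad j\ge1.$$

Use this in $k-1$ of the variables and the weak type inequality in the remaining one. We obtain

$$\mu^k\Big\{\sup_nA_n|f|>\lambda\Big\}\le\frac C\lambda\Big(1+\int\Psi_{k-1}(|f|)\,d\mu^k\Big).\tag{3.1}$$

By (ii) and (A2), $H(\varepsilon/a_n)/D_n(x)\to0$ for all $\varepsilon>0$ at almost every $x$. Hence $A_ng\to g$ almost everywhere when $g$ is bounded and continuous.

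Now let $\Psi_{k-1}(|f|)$ be integrable. For any $\Lambda>0$ there is a bounded continuous $g$ with $\int\Psi_{k-1}(\Lambda|f-g|)\,d\mu^k\le1$. Applying (3.1) to $\Lambda(f-g)$, we get

$$\mu^k\{\limsup|A_nf-f|>\varepsilon\}\le C/(\Lambda\varepsilon).$$

So $A_nf\to f$ almost everywhere. By Jensen's inequality this covers $m$ and all $m_M$, and Lemma 3.1 applies again. □

**4. Necessity.** Throughout this section $k\ge2$ and (i)–(iii) hold. Choose $\kappa\ge1$ with $a_{n+1}\ge a_n/\kappa$ for all $n$. For small $t$, the interval $[t,\kappa t]$ then contains some $a_n$, and $n\to\infty$ as $t\to0$. Put $\theta=2\kappa$.

We say that $u_n$ *explodes* if, for $\mu^k$ almost all $\mathbf x$, some subsequence of $u_n(\mathbf x)$ tends to infinity in probability. The subsequence may depend on $\mathbf x$.

We first reduce the problem to a finite one. For a finitely supported measure $\pi$ on $\mathbb R^d$ and atoms $x,z$ of $\pi$, let

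$$w_a(x,z)=\frac{\pi\{z\}\,H(2|x-z|/a)}{\sum_y\pi\{y\}\,H(|x-y|/(\theta a))}.$$

A *configuration of level $L\ge1$* consists of such a $\pi$, a $k$-tuple $\mathbf z$ of atoms, and a set $E$ of $k$-tuples of atoms, with the following property. For every $\mathbf x\in E$ there is an $a>0$ with $\prod_jw_a(x_j,z_j)\ge1/L$. The *gain* of the configuration is $\pi^k(E)/(L\pi^k\{\mathbf z\})$. Neither level nor gain changes if $\pi$ is multiplied by a constant.

LEMMA 4.1. *Let $p\ge1$. Suppose that, for some $c>0$, there are configurations of arbitrarily large level $L$ with gain at least $c(\log L)^p$. Let $\Psi\ge0$ be nondecreasing, with $\Psi(t)=o(t\log^pt)$. Then there are a compactly supported $\mu$ and an $h\ge0$ such that, with $Y_i=X_i$, we have $\mathbb Eh+\mathbb E\Psi(h)<\infty$ and $u_n$ explodes.*

PROOF. We may assume $\Psi(t)\ge t$. For each $N\ge1$ choose a configuration with $\|\pi\|=1$ and

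$$\Psi(NL)\,\pi^k\{\mathbf z\}\le2^{-N}\pi^k(E),$$

and list it $\lceil1/\pi^k(E)\rceil$ times. This gives a sequence $(\pi_s,\mathbf z_s,E_s,L_s,N_s)$ with $N_s\to\infty$ and

$$\sum_s\pi_s^k(E_s)=\infty,\qquad\sum_s\Psi(N_sL_s)\,\pi_s^k\{\mathbf z_s\}<\infty.\tag{4.1}$$

Let $\mu$ be the law of $\sum_s\delta_s\xi_s$, where the *digits* $\xi_s\sim\pi_s$ are independent and the scales $\delta_s>0$ are still to be chosen. A *cell* of order $s$ is obtained by prescribing the first $s$ digits.

Take $n_s\ge s$ so large that, for each $n\ge n_s$, the following event has probability at least $1-1/s$. Every cell of order $s$ contains at least $2k$ of the first $n$ observations, and contains between one half and twice the expected number. This choice does not involve the scales.

Only finitely many values of $a$ are used in the $s$th configuration. Let $\varepsilon_s>0$ be such that $4\varepsilon_s$ is smaller than each of them, and smaller than every distance between two atoms of $\pi_s$. Choose the $\delta_s$ inductively, so small that the following hold.

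1. For all $s$, $\sum_{r>s}\delta_r\max|\xi_r|\le\varepsilon_s\delta_s$. Then the digits are functions of the sum. Moreover, distinct cells of order $s-1$ are at least $\eta_s=\min_{r<s}2\varepsilon_r\delta_r$ apart.
2. For every $a$ used at stage $s$, there is an $n\ge n_s$ with $\delta_sa\le a_n\le\kappa\delta_sa$.
3. For every such $a$ and $s\ge2$, $H(\eta_s/(\kappa\delta_sa))$ is at most the smallest mass of a cell of order $s$.

Let $h(\mathbf y)$ be the largest $N_sL_s$ among those $s$ for which the $s$th digits of $y_1,\dots,y_k$ form the tuple $\mathbf z_s$. Put $h(\mathbf y)=0$ if there is no such $s$. By (4.1) there are almost surely only finitely many such $s$, and $\mathbb E\Psi(h)<\infty$.

By (4.1) and the second Borel–Cantelli lemma, for almost every $\mathbf x$ the tuple $\mathbf x'$ of its $s$th digits lies in $E_s$ for infinitely many $s$. Fix such an $s$, the corresponding $a$, and an $n$ as in condition 2. Let $P_j$ be the mass of the cell of order $s-1$ containing $x_j$.

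Within this cell, a point with $s$th digit $y\ne x_j'$ is at a distance from $x_j$ between $\frac12\delta_s|x'_j-y|$ and $2\delta_s|x_j'-y|$. A point with $s$th digit $x_j'$ is within $\delta_sa$ of $x_j$. On the event described above, the numerator of $u_n(\mathbf x)$ is therefore at least

$$N_sL_s\prod_j\Big[\tfrac14nP_j\,\pi_s\{z_{sj}\}\;c_1H(1)\,H(2|x_j'-z_{sj}|/a)\Big].$$

By condition 3, the denominator is at most

$$\prod_j\Big[3c_2\,nP_j\sum_y\pi_s\{y\}\,H(|x_j'-y|/(\theta a))\Big].$$

Hence $u_n(\mathbf x)\ge cN_s$ with probability at least $1-1/s$, where $c$ does not depend on $s$. □

No regularity of $H$ has been assumed, so we have to look for radii at which it behaves well.

LEMMA 4.2. *Let $e_0,e_1,\dots\ge0$ satisfy $2^{-i}e_i\to0$ and $\sum e_i=\infty$. Call $i$ a* peak *if $e_j\le2^{|i-j|}e_i$ for all $j$. Then the sum of the $e_i$ over the peaks diverges, and for every peak $i$,*

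$$\sum_{j\le i}e_j\le5\sum_{j\le i,\ j\text{ a peak}}e_j.$$

PROOF. Given $j$, let $j^*$ maximize $2^{-|l-j|}e_l$ over $l$. By the triangle inequality $j^*$ is a peak. Also $e_j\le2^{-|j^*-j|}e_{j^*}$, so the $e_j$ with a given $j^*$ add up to at most $3e_{j^*}$. This proves the first claim.

If $i$ is a peak and $j\le i<j^*$, then $e_j\le2^{j-j^*}2^{j^*-i}e_i=2^{j-i}e_i$. Such terms add up to at most $2e_i$, which proves the second claim. □

Our configurations are made of shells. Let $r_1,r_2,\dots$ be finitely many radii with $r_{i+1}\ge4r_i$, and let the numbers $R_i$ exceed a large constant depending on $d$ and $\theta$. Put $\alpha_i=r_i/R_i$. The $i$th *shell* is

$$\alpha_i\mathbb Z^d\cap\{r_i/4\le|y|\le r_i/2\}.$$

It has at least $cR_i^d$ points. Let $\pi$ have a unit mass at $0$ and a mass $v_i>0$ spread evenly over the $i$th shell. Write

$$s_i=1+v_1+\dots+v_i,\qquad Q(R)=1+\int_1^Rq(t)\,\frac{dt}t.$$

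LEMMA 4.3. *Suppose that, for all $i$,*

$$q(tR_i)\le C_1t^{1/2}q(R_i)\quad\text{for }t\ge1/(8\theta),\tag{4.2}$$

$$v_i\le s_{i-1}/2,\qquad v_iQ(R_i)\le C_1s_i\,q(R_i).\tag{4.3}$$

*Then $w_{\alpha_i}(x,0)\ge c/s_i$ for all $x$ in the $i$th shell, where $c$ depends only on $C_1$, $d$ and $\theta$.*

PROOF. The numerator of $w_{\alpha_i}(x,0)$ is at least $H(R_i)$. We show that the denominator is at most $Cs_iH(R_i)$. By (4.2), $H(tR_i)\le Ct^{-1/2}H(R_i)$ for $t\ge1/(8\theta)$.

The origin and the inner shells are at least $r_i/8$ away from $x$. They contribute at most $s_iH(R_i/(8\theta))\le Cs_iH(R_i)$.

A shell $j>i$ is at least $r_j/8\ge4^{j-i}r_i/8$ away, and $v_j\le(3/2)^{j-i}s_i$. It contributes at most $C(3/4)^{j-i}s_iH(R_i)$, which is summable in $j$.

By (4.3), the $i$th shell itself contributes at most

$$Cv_iR_i^{-d}\sum_{u\in\mathbb Z^d,\ |u|\le R_i}H(|u|/\theta)\le Cv_iR_i^{-d}Q(R_i)\le Cs_iH(R_i).\qquad\square$$

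THEOREM 3. *Let $k\ge2$, assume* (i)–(iii), *and suppose that* (B) *fails. Put $p=1$ if $K$ is integrable and $p=k-1$ if it is not. Let $\Psi\ge0$ be nondecreasing, with $\Psi(t)=o(t\log^pt)$. Then there are a compactly supported $\mu$ and an $h\ge0$ such that, with $Y_i=X_i$, we have $\mathbb Eh+\mathbb E\Psi(h)<\infty$ and $u_n$ explodes.*

PROOF. We construct the configurations required by Lemma 4.1.

*The nonintegrable case.* Put $e_i=q(4^i)$. Since $q\le4^de_j$ on $[4^j,4^{j+1}]$, we have $\sum e_i=\infty$. Also $e_i\to0$, by (ii).

For each sufficiently large peak $i$, use one shell, with radius and ratio both equal to $4^i$ and with mass $e_i$. All the $\alpha$'s then equal $1$. The peak property gives (4.2). The first part of (4.3) holds because $e_i\to0$. The second follows from $Q(4^i)\le C(1+\sum_{j\le i}e_j)$ and Lemma 4.2.

Given a large $S$, keep the shells until the total mass first exceeds $S$. For $x$ in a shell, let $s(x)$ be the value $s_i$ belonging to that shell. Take $\mathbf z=\mathbf 0$, and let $E$ consist of the tuples of nonzero atoms with $\prod_js(x_j)\le S$. By Lemma 4.3 this is a configuration of level $CS$.

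Represent the $i$th shell by the interval $(s_{i-1},s_i]$. Since $s_i\le\frac32s_{i-1}$,

$$\pi^k(E)\ge\operatorname{Leb}\Big\{\mathbf t\in(1,\infty)^k:\ \prod t_j\le(2/3)^kS\Big\}\ge cS(\log S)^{k-1}.$$

So the gain is at least $c(\log S)^{k-1}$, as required.

*The integrable case.* Now $Q$ is bounded. A single bandwidth will not do, and we pair more distant shells in one variable with smaller balls in another.

Put $T_l=4^{2^l}$, let $\gamma_l$ be the supremum of $q$ on $[T_l,T_{l+1}]$, and put $e_l=2^l\gamma_l$. Then

$$\int_4^\infty q^*(t)\,\frac{dt}t\le\log4\sum_l2^l\sum_{j\ge l}\gamma_j\le2\log4\sum_je_j,$$

so $\sum e_j=\infty$. By Lemma 4.2, and by passing to a residue class modulo 3, we find large peaks $l_1<l_2<\cdots$ with $l_{r+1}\ge l_r+3$ and $\sum_re_{l_r}=\infty$. Put

$$\varepsilon_r=\min(1/2,e_{l_r}),\qquad S_0=1,\qquad S_r=(1+\varepsilon_r)S_{r-1}.$$

Then $S_r\to\infty$. Fix a large $N$.

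For $r\le N$ and $l=l_r$, choose $R\in[T_l,T_{l+1}]$ with $q(R)\ge\gamma_l/2$. Since $l$ is a peak, $\gamma_{l-1}\le4\gamma_l$, and $\gamma_j\le\gamma_l$ for $j\ge l$. Thus $q\le8q(R)$ on $[T_{l-1},\infty)$, and $R$ satisfies (4.2).

Let the group $G_r$ consist of the $2^{l-2}$ shells with radii $4^i$, $2^{l-2}\le i<2^{l-1}$. All of them have ratio $R$, and each has mass

$$S_{r-1}\varepsilon_r/2^{l-2}\le8S_{r-1}\,q(R).$$

Let $\pi''$ be the measure formed by $G_1,\dots,G_N$ and the unit mass at $0$. It satisfies (4.3), and $\pi''(G_r)=S_r-S_{r-1}$. By Lemma 4.3, for each $x\in G_r$ there is an $a$ with

$$1/T_{l_r+1}\le a\le1/T_{l_r-1}\tag{4.4}$$

such that $w_a(x,0)\ge c/S_r$ for the measure $\pi''$.

Next put $t_r=1/T_{l_r+1}$. Let $\pi'$ have a unit mass at $0$ and, for $1\le r<N$, a mass $S_N/S_r-S_N/S_{r+1}$ at some point of norm $t_r$. The set $B_r$ of atoms of norm at most $t_r$ has mass $S_N/S_r$.

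Let $x\in B_r$, and let $a$ satisfy (4.4). For the measure $\pi'$, the numerator of $w_a(x,0)$ is at least $H(2)$. The atoms outside $B_r$ are at least $1/(2T_{l_r-2})$ away from $x$, and their total mass is at most $(3/2)^rS_N/S_r$. Since $H(t)\le C/t$ and $T_{l_r-2}\ge(3/2)^r$, they contribute at most

$$(3/2)^r\,(S_N/S_r)\,H\big(T_{l_r-2}/(2\theta)\big)\le CS_N/S_r$$

to the denominator. Hence $w_a(x,0)\ge cS_r/S_N$.

It follows that at each point of $E'=\bigcup_rB_r\times G_r$, for a suitable $a$, the product of the two weights is at least $c/S_N$. Furthermore,

$$(\pi'\otimes\pi'')(E')=S_N\sum_{r\le N}\frac{\varepsilon_r}{1+\varepsilon_r}\ge\frac23S_N\log S_N.$$

Finally, let $\pi$ be the sum of $\pi'$, a translate of $\pi''$, and one further unit atom. Place the three parts so far apart that their interaction at most doubles each denominator in use. Let $z_1$ and $z_2$ be the origins of the first two parts. For $j\ge3$, let both $z_j$ and $x_j$ be the further atom. Then $E'$ gives a configuration of level $CS_N$ with gain at least $c\log S_N$. This completes the proof. □

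Theorems 1–3 and Lemma 3.1 combine to give the characterization.

COROLLARY 4.4. *Let $k\ge2$, and let $K$ satisfy* (ii). *The following are equivalent.*

(a) *$H$ satisfies* (B).

(b) *For all bandwidths satisfying* (i), *all distributions and all integrable $h$, $u_n(\mathbf x)\to m(\mathbf x)$ in probability for $\mu^k$ almost all $\mathbf x$.*

(c) *The same holds for one bandwidth sequence satisfying* (i) *and* (iii).

(d) *The conclusion of Theorem 1 holds for $H_1=\dots=H_k=H$, for all finite measures and all chains.*

For $k=2$ there is thus a dichotomy. Either a first moment is enough, or $L\log L$ is the exact requirement.

**5. Uniform design.** The designs of Section 4 are singular. We now show that a density for $X$ does not rescue the theorem, even when $K$ is integrable. The example rests on a game with binary digits. It allows one bandwidth to catch many martingales at their maxima simultaneously.

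Fix an integer $s\ge1$, and put $N=2^s$ and $T=(s+2)^N$. Let $\xi_t$ and $\eta_{j,t}$, for $0\le j<N$ and $1\le t\le T$, be independent fair bits. We think of the $\eta$'s as arranged in $N$ rows. Let $\mathcal F_{j,t}$ be generated by $\xi_1,\dots,\xi_t$, the rows with index less than $j$, and $\eta_{j,1},\dots,\eta_{j,t}$.

LEMMA 5.1. *There is a function $f\ge0$ of these bits such that $\mathbb Ef=1$ and*

$$\mathbb P\Big(\max_{0\le t<T}\frac1N\sum_{j=0}^{N-1}\mathbb E[f\mid\mathcal F_{j,t}]\ge\frac s{16}\Big)\ge1-\frac{64}{s^2}.$$

PROOF. Put $g_j=(s+2)^{N-j-1}$, $\zeta_j=\eta_{j,T}$ and $v_0=0$. Given $v_j$, make the $s$ comparisons

$$\xi_{v_j+\ell g_j}\overset?=\eta_{j,\,v_j+(\ell+1)g_j},\qquad\ell=1,\dots,s.$$

Let $\ell_j\in\{0,\dots,s\}$ be the number of agreements before the first disagreement, with $\ell_j=s$ if there is none. Define

$$\begin{aligned}v_{j+1}&=v_j+(\ell_j+1)g_j,&f_j&=1&&\text{if }\zeta_j=0,\\ v_{j+1}&=v_j,&f_j&=2^s1_{\{\ell_j=s\}}&&\text{if }\zeta_j=1.\end{aligned}$$

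Put $f=\prod_jf_j$ and $\tau=v_N$. The intervals $[v_{i+1},v_{i+1}+g_i)$ are nested, lie in $[0,T)$, and all contain $\tau$. Given all the $\xi$'s and the preceding rows, $f_j$ has mean $1$. Hence $\mathbb Ef=1$.

Fix an outcome and a $j$ with $\zeta_j=0$, and let $t$ be the value of $\tau$. We claim that the average of $f$ over the atom of $\mathcal F_{j,t}$ containing this outcome is

$$(1+2^{\ell_j})/2.\tag{5.1}$$

First, $v_0,\dots,v_j$ are constant on the atom. Indeed, every row $i<j$ is fixed there. If $\zeta_i=0$, the $\xi$'s needed to determine $\ell_i$ have indices at most $v_{i+1}\le t$.

Now integrate out the rows $N-1,\dots,j+1$ in turn. This removes the factors $f_i$ with $i>j$.

Next integrate over the free bits of row $j$. Since

$$v_j+(\ell_j+1)g_j\le t<v_j+(\ell_j+2)g_j,$$

the first $\ell_j$ comparisons are known to be agreements. The $\eta$'s in the other comparisons are free, and so is $\zeta_j$. Whatever the remaining $\xi$'s are, the mean of $f_j$ is therefore $\frac12+\frac122^s2^{-(s-\ell_j)}$.

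There remain the factors $f_i$ with $i<j$ and $\zeta_i=1$. Such a factor depends on $s$ of the $\xi$'s, with indices in $[v_i+g_i,\,v_i+(s+2)g_i)$. These intervals lie beyond $t$ and are disjoint for different such $i$. So these factors are independent with mean $1$ on the atom. This proves (5.1).

Consequently the maximum in the lemma is at least $\frac1{2N}\sum_jZ_j$, where $Z_j=(1-\zeta_j)2^{\ell_j}$. The $Z_j$ are i.i.d., with $\mathbb EZ_j\ge s/4$ and $\mathbb EZ_j^2\le2^s=N$. Chebyshev's inequality gives the result. □

THEOREM 4. *Let $d=1$ and $k\ge2$, and let $X_i=Y_i$ be uniform on $[0,1]$. There is a bounded, symmetric, unimodal $C^\infty$ probability density $K$, satisfying* (ii), *with the following property. For every bandwidth sequence satisfying* (i) *and* (iii), *there is an integrable $h\ge0$ for which $u_n$ explodes.*

PROOF. Let $N_l$, $T_l$ and $f^{(l)}$ be given by Lemma 5.1 with $s=8^l$. Let $\chi\ge0$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$, and equal to $1$ on $[-1,1]$. Put

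$$K(u)=c\Big[\chi(u)+\sum_{l\ge1}\frac{2^{-l}}{N_l}\sum_{i=1}^{N_l}2^{-iT_l}\chi(2^{-iT_l}u)\Big],$$

with $c$ chosen so that $\int K=1$. Since $K$ is integrable and monotone on $[0,\infty)$, we have $tK(t)\to0$. So (ii) holds.

For integers $p_l\ge N_lT_l$ to be chosen, we regard $f^{(l)}$ as a function of $(x_1,x_2)$. The bit $\xi_t$ is binary digit number $p_l+t$ of $x_1$, and $\eta_{j,t}$ is digit number $p_l-(N_l-j)T_l+t$ of $x_2$. Put

$$h(\mathbf x)=\sum_l2^{-l}f^{(l)}(x_1,x_2),$$

so that $\mathbb Eh=1$.

With $a=2^{-p_l-t}$, the value of $\mathbb E[f^{(l)}\mid\mathcal F_{j,t}]$ at $(x_1,x_2)$ is the average of $f^{(l)}$ over the dyadic rectangle containing that point with sides $a$ and $2^{(N_l-j)T_l}a$. Choose $n$ with $a\le a_n\le\kappa a$, where $\kappa$ is as in Section 4. Since $K$ is unimodal and $D_n\le a_n$,

$$A_nf^{(l)}(\mathbf x)\ge\frac{c\,2^{-l}}{\kappa^2N_l}\sum_{j<N_l}\mathbb E[f^{(l)}\mid\mathcal F_{j,t}](x_1,x_2).$$

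By Lemma 5.1 and the Borel–Cantelli lemma, for almost all $\mathbf x$ and all large $l$, one of these $n$ satisfies

$$A_n(2^{-l}f^{(l)})(\mathbf x)\ge c\,4^{-l}8^l=c\,2^l.$$

The function $f^{(l)}$ has a bound independent of $p_l$, and $D_n\ge ca_n$ on $[0,1]$. By (A1) and (i), we can choose $p_l$ so large that, for all the $n$ in question and all $\mathbf x\in[0,1]^k$,

$$n\ge l,\qquad\operatorname{Var}U_n(2^{-l}f^{(l)})\le1,\qquad\operatorname{Var}U_n(1)\le1/l.$$

Then $u_n(\mathbf x)\ge U_n(2^{-l}f^{(l)})/U_n(1)\ge c\,2^l$ with probability tending to one as $l\to\infty$. □

**6. Examples.**

EXAMPLE 6.1. Monotonicity of $H$ gives $q^*(t)\le C\int_{t/2}^\infty q(v)\,dv/v$. So (B) holds whenever

$$\int K(u)\log^+|u|\,du<\infty.$$

This covers all compactly supported kernels satisfying (ii), as well as the Cauchy and Student kernels. For these, the conclusion of Theorem 2 in Stute (1991) is correct.

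EXAMPLE 6.2. If $q$ is eventually nonincreasing, (B) is equivalent to integrability of $K$. Take $H(t)=t^{-d}(\log t)^{-\alpha}$ for large $t$, and let $k\ge2$. For $\alpha>1$ a first moment of $h$ suffices. For $0<\alpha\le1$, condition (ii) still holds, but the exact requirement is $L(\log L)^{k-1}$.

EXAMPLE 6.3. With $T_l=4^{2^l}$, let

$$H(t)=\sum_l2^{-l}T_l^{-d}1_{\{t\le T_l\}}.$$

This kernel is integrable. However, $q^*\ge2^{-l}$ on $[T_{l-1},T_l]$, so (B) fails. For $k=2$ the exact requirement is $L\log L$.

EXAMPLE 6.4. Theorem 1 does not require $\rho$ to be a product, so it also applies to ordinary regression. Let $\mathbf X\in\mathbb R^k$ have any distribution $\rho$, and let $\mathbb E|Y|<\infty$. Let the factors of $\Phi$ be as in Section 2, with $d=1$. Suppose that $\mathbf b_n\downarrow\mathbf 0$ coordinatewise and $n\prod_jb_{nj}\to\infty$. Then

$$\frac{\sum_{i\le n}Y_i\,\Phi_{\mathbf b_n}(\mathbf x-\mathbf X_i)}{\sum_{i\le n}\Phi_{\mathbf b_n}(\mathbf x-\mathbf X_i)}\to\mathbb E[Y\mid\mathbf X=\mathbf x]$$

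in probability for $\rho$ almost all $\mathbf x$. Indeed, Lemma 2.2, with $\nu$ equal to Lebesgue measure on a large ball, gives $n\Phi_{\mathbf b_n}\rho(\mathbf x)\to\infty$ almost everywhere. The proof of Lemma 3.1 in degree one then applies.

EXAMPLE 6.5. For $d=1$ and $H_j(t)=(1+t^2)^{-1}$, the ratio $\Phi_{\mathbf b}\nu/\Phi_{\mathbf b}\rho$ is the quotient of the Poisson integrals of $\nu$ and $\rho$ on a product of half-planes. Theorem 1 thus contains a relative Fatou theorem. For arbitrary finite measures, this quotient, taken at $(x_1+ib,\dots,x_k+ib)$, converges $\rho$ almost everywhere as $b\downarrow0$. The limit is the density of the $\rho$ continuous part of $\nu$. Here continuity in $b$ allows us to pass from rational $b$ to all $b$.

## APPENDIX

Two elementary facts were used above. For the first, let $|h|\le M$ and $D=\min_jD_n(x_j)$, and suppose that $nD\ge1$. Then

$$\operatorname{Var}U_n(h)\le\frac{CM^2}{nD},\tag{A1}$$

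where $C$ depends only on $k$ and $\|K\|_\infty$.

To see this, note that summands of $U_n(h)$ with disjoint index sets are independent. There are $O(n^{2k-r})$ pairs of summands sharing exactly $r\ge1$ indices. In such a pair, bound the $r$ shared kernel factors of the second summand by $\|K\|_\infty/D$. The remaining kernel factors are independent with mean $1$, so the covariance is at most $2M^2(\|K\|_\infty/D)^r$ in absolute value. Summation over $r$ gives (A1).

The second fact is that, under (ii), for $\mu$ almost all $x$,

$$\liminf_{n\to\infty}a_n^{-d}D_n(x)>0.\tag{A2}$$

We have $D_n(x)\ge c_1H(1)\,\mu\{z:|z-x|\le a_n\}$. So (A2) follows from Lemma 2.2 for a single window kernel, with $\rho=\mu$ and with $\nu$ equal to Lebesgue measure on a large ball.
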